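# Seeing Farther Does Not Help: Lower Bounds for Distributed Sketching of Maximal Independent Sets from Wide Views

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed graph sketching, every vertex of an $n$-vertex graph sends one message to a referee, who must solve a problem on the graph. We ask how far the vertices must see before a maximal independent set (MIS) can be recovered from short messages. If each vertex sees its whole neighborhood of radius $O(\log n)$, then one bit per vertex suffices with public randomness.

We show that almost nothing is gained until the radius is within an $O(\log\log n)$ factor of this. For every constant $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that, for large $n$, every public-coin protocol with radius at most $\gamma\log n/\log\log n$ and constant success probability needs messages of more than $n^{1-\varepsilon}$ bits. This one statement strengthens both the $n^{1/2-o(1)}$ sketching bound for MIS of Assadi, Kol, and Oshman (radius one) and the $\Omega(\log n/\log\log n)$ LOCAL bound of Khoury and Schild (one-bit messages).

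**Keywords:** distributed sketching, maximal independent set, locality, broadcast congested clique

## 1 Introduction

We study the following model. The vertices of an undirected graph $G$ are named $1,\dots,n$ and share random coins with a referee. Each vertex sees the subgraph induced on its ball of radius $\rho$ and sends the referee one message, its *sketch*. The referee sees only the sketches and the coins, and must output an MIS of $G$. For $\rho\ge1$, sketches of $n$ bits suffice.

Assadi, Kol, and Oshman [3] proved that $n^{1/2-o(1)}$ bits are necessary when each vertex sees only its own edges. They observe that their model lies between number-in-hand and number-on-forehead communication, since two players know each edge. The radius moves the model along this scale. In a dense graph, already at radius two an edge may be known to almost every player.

One might expect a small radius to help a great deal. The hard graphs of [3] consist of a few high-degree *public* vertices and many *unique* vertices, and a unique vertex cannot tell which of its neighbors is also unique. At radius two it reads this off their degrees. Lower bounds for local algorithms do not settle the matter either, because the referee is global. For example, a spanning forest requires $\Omega(n)$ rounds in the LOCAL model, yet has polylogarithmic sketches at radius one [1].

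At radius $O(\log n)$ the problem does become easy: each vertex simulates the algorithm of Luby [13] or Alon, Babai, and Itai [2], and sends its output bit. This paper asks what happens in between. *How fast does the sketch size fall as the vertices see farther?*

### 1.1 Our Contributions

It hardly falls at all until the radius is nearly logarithmic.

**Result 1.** *For every constant $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for large $n$. Any public-coin protocol of radius at most $\gamma\log n/\log\log n$ that finds an MIS of every $n$-vertex graph with probability greater than $2^{-n^{\varepsilon/2}}$ uses sketches of more than $n^{1-\varepsilon}$ bits.*

Thus the sketch size is $n^{1-o(1)}$ whenever $1\le\rho=o(\log n/\log\log n)$, and it is one bit at some radius $O(\log n)$.

At $\rho=1$, Result 1 raises the exponent of [3] for MIS from $1/2$ to the optimal value $1$. At the other extreme, a $T$-round LOCAL algorithm is a protocol of radius $T+1$ with one-bit sketches. Result 1 therefore shows that the LOCAL lower bound of Khoury and Schild [10] survives a final round in which every vertex broadcasts $n^{1-\varepsilon}$ bits to everyone.

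A factor of $\log\log n$ in the radius remains, and it is open even in the LOCAL model [10]. Our proof does not cover maximal matching, which we leave open.

### 1.2 Our Techniques

The hard graph has an outer part and an inner part.

**The outer part makes every MIS locally unpredictable.** Following [10], we place large cliques on a high-girth skeleton and join neighboring cliques by random bipartite graphs. Every MIS picks a vertex from every clique, and [10] shows that a local algorithm can do this for only a small fraction of the cliques. In our setting, however, the MIS is chosen globally. We take polynomially many copies of the instance on one skeleton. We then show that, however the solution is chosen, local views cannot even produce short *lists* containing a constant fraction of it. This holds although a view includes all copies and comes with polynomially many bits of arbitrary advice.

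**The inner part turns unpredictability into communication.** Each location of the skeleton stores a random table of almost $n^2$ bits. The outer solution determines addresses in this table through an extractor. We want every MIS to reveal the entries at these addresses.

The obstacle is that an MIS has no order of evaluation. It may select vertices of the lookup gadget first and so fix the address at will. We get around this with groups of $\ell+1$ lookups. In a group, each lookup guesses one address bit that all the others know, and two wrong guesses conflict. Some lookup is then wrong on at most a $1/\ell$ fraction of its bits. This develops the device of [3] that joins the public vertices of two graphs so that one of the two must lose.

Short sketches reveal only a polynomially small fraction of a table, and the revealed part is determined locally. The reconstruction property of the extractor converts it into the lists that the outer part rules out.

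### 1.3 Related Work

The radius parameter was introduced by Becker, Montealegre, Rapaport, and Todinca [6], who studied the detection of induced cycles. Pai, Pandurangan, Pemmaraju, and Robinson [15] studied how initial knowledge affects the number of point-to-point messages needed for MIS. Assadi, Kol, and Zhang [4] extended [3] to several rounds of sketching, with each vertex seeing only its own edges. We know of no earlier polynomial sketching lower bound for MIS at radius two or more.

In the LOCAL model, Kuhn, Moscibroda, and Wattenhofer [12] proved an $\Omega(\sqrt{\log n/\log\log n})$ bound, and the best randomized bound that we know is that of [10]. Section 3 owes to [10] its random instance, the form of its final bound, and the plan of shrinking views while maintaining short lists by entropy estimates. We use a hypergraph skeleton, and we give a separate proof that handles global solutions, many copies, and advice.

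Several other tools are adapted from earlier work. Lemma 3.2 is a conditional form of the edge–vertex entropy inequality [5, 7]. Lemma 3.3 counts independent sets in the manner of Kleitman and Winston [11]. Using sampled coordinates as advice is familiar from direct product decoding [9]. Lemma 4.1 is the Nisan–Wigderson reconstruction as used in Trevisan's extractor [14, 16]. We prove the versions that we need.

## 2 Notation and Preliminaries

Logarithms are to base two, $[t]=\{1,\dots,t\}$, and $H_2$ is the binary entropy function. All random variables in entropy expressions have finite range.

### 2.1 Communication Model

In a protocol of *radius* $\rho$, the sketch of a vertex $v$ is a function of $n$, the name of $v$, the public coins, and the labeled subgraph induced on the vertices within distance $\rho$ of $v$. The referee maps the sketches and the coins to a vertex set. The protocol succeeds if this set is independent and maximal. The *sketch size* is the worst-case length of a sketch. Computation is unrestricted.

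### 2.2 Skeletons of High Girth

**Proposition 2.1.** *For all $w\ge2$ and $R\ge1$ there is a bipartite graph $B$ with sides $U$ and $C$, girth greater than $4R$, and $w^{O(R)}$ vertices, in which all degrees in $U$ are $9$ and all degrees in $C$ are $w$.*

*Proof.* Erdős and Sachs [8] showed that for all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ on $D^{O(g)}$ vertices. Take $D=9w$ and $g=4R+1$, and pass to the bipartite double cover. Split each left vertex into $w$ vertices of degree $9$, and each right vertex into $9$ vertices of degree $w$. Neither operation decreases the girth. ∎

We call the elements of $U$ *sites* and those of $C$ *checks*, and write $u\in c$ when $u$ and $c$ are adjacent. Two sites share at most one check, and $|C|=9|U|/w$.

### 2.3 Basic Information Theory Facts

We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information. The *total correlation* of $Z=(Z_1,\dots,Z_s)$ given $W$ is
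$$\mathrm{TC}(Z\mid W)=\sum_i\mathbb H(Z_i\mid W)-\mathbb H(Z\mid W).$$

**Fact 2.2.**

1. *If $W,E_1,\dots,E_s$ are independent, then $\mathbb I(Z;E_1,\dots,E_s\mid W)\ge\sum_i\mathbb I(Z;E_i\mid W)$ for every $Z$.*
2. *For nonnegative weights $\omega$, we have $\mathbb H(Z)+\mathbb E\log\omega(Z)\le\log\sum_z\omega(z)$, where the sum is over any set containing the support of $Z$.*

The first part follows from the chain rule, since independence gives $\mathbb I(Z;E_i\mid W,E_{<i})\ge\mathbb I(Z;E_i\mid W)$. The second is Jensen's inequality.

## 3 A Lower Bound for Predicting Independent Sets

Throughout this section, $w$ is sufficiently large and
$$1\le R\le \frac{w}{2\log w},\qquad k=2^{10w},\qquad \Lambda=w^{30}.$$
The skeleton $B$ is given by Proposition 2.1, so it has $2^{O(w)}$ vertices. All implicit constants in this section are absolute.

### 3.1 A Hard Distribution for Prediction

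> **Distribution $\mathcal D_{\mathrm{out}}$ on graphs $F$.**
>
> 1. The vertices are the triples $(u,j,x)\in U\times[k]\times[k]$. We call $j$ the *copy* and $x$ the *value*.
> 2. For each $(u,j)$, the $k$ vertices $(u,j,\cdot)$ form a clique, called a *bag*.
> 3. For each check $c$, each pair of distinct sites $u,v\in c$, and all $j,x,y$, join $(u,j,x)$ to $(v,j,y)$ independently with probability $1/2$.

Let $A_c$ be the coins used at check $c$, and let $A=(A_c)_{c\in C}$. Let $F_{c,j}$ be the subgraph induced on the $w$ bags $(u,j)$ with $u\in c$.

Call $F_{c,j}$ *mixing* if, for any two sets $S,T$ of $w^2$ of its vertices, at least a quarter of the pairs in $S\times T$ are adjacent. Call $F$ *good* if every $F_{c,j}$ is mixing and every MIS of $F$ meets every bag.

**Claim 3.1.** *$F$ is good with probability $1-o(1)$ as $w\to\infty$.*

*Proof.* Put $s=w^2$ and fix $S,T$. The number of adjacent pairs has mean at least $(s^2-s)/2$. It is a constant plus a sum of independent bits whose coefficients are at most $2$ and add up to at most $s^2$. By Hoeffding's inequality it is below $s^2/4$ with probability at most $e^{-s^2/25}$. There are at most $|C|k(wk)^{2s}=2^{O(w^3)}$ choices of $c,j,S,T$.

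A bag has fewer than $9w$ neighboring bags. A fixed choice of at most one vertex from each of them dominates the bag with probability at most $(1-2^{-9w})^k\le e^{-2^w}$. Over all bags there are at most $|U|k(k+1)^{9w}=2^{O(w^2)}$ such choices. Two union bounds finish the proof. ∎

**Views.** With distances measured in $B$, define
$$V_r(u)=(A_{c'}:\operatorname{dist}(u,c')\le2r-1),\qquad V_r(c)=(A_{c'}:\operatorname{dist}(c,c')\le2r).$$
Thus $V_0(u)$ is empty, $V_0(c)=A_c$, and $V_{r-1}(u)\subseteq V_{r-1}(c)\subseteq V_r(u)$ for $u\in c$. Shortest paths of length at most $2R$ are unique. Hence, for $1\le r\le R$:

- **(V1)** $V_r(c)$ is the disjoint union of $V_{r-1}(c)$ and the sets $V_r(u)\setminus V_{r-1}(c)$ for $u\in c$.
- **(V2)** $V_r(u)$ is the disjoint union of $V_{r-1}(u)$ and the sets $V_{r-1}(c)\setminus V_{r-1}(u)$ for $c\ni u$.

**Selections and predictors.** A *selection* is a random array $X$ with entries $X_u^j\in[k]\cup\{\bot\}$ such that

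- the vertices $(u,j,X_u^j)$ with $X_u^j\ne\bot$ always form an independent set of $F$, and
- all entries are $\bot$ when $F$ is not good.

It may depend on all of $A$ and on further randomness.

An *$(r,a,s)$-predictor* consists of advice strings $\alpha_u$ of $a$ bits and lists $L_u^j\subseteq[k]$ of size at most $s$. Each list $L_u^j$ is a fixed function of $(V_r(u),\alpha_u)$. The advice is an arbitrary random variable, and in particular may depend on $A$ and $X$. The *coverage* of the predictor is $\Pr[X_u^j\in L_u^j]$, where $u$ and $j$ are also drawn uniformly at random.

**Theorem 1.** *For every selection, every $(R,\sqrt k,w)$-predictor has coverage $O(R\log w/w)$.*

### 3.2 The Lower Bound for Distribution $\mathcal D_{\mathrm{out}}$

We begin with two opposing estimates. The first limits the correlation among the sites of a typical check.

**Lemma 3.2.** *Let $(Z_u)_{u\in U}$ be any random variables jointly distributed with $A$. Put $Z_c=(Z_u)_{u\in c}$ and $h_r=\sum_u\mathbb H(Z_u\mid V_r(u))$. Then for $1\le r\le R$,*
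$$\sum_c\mathrm{TC}(Z_c\mid V_{r-1}(c))\le h_r+8h_R .$$

*Proof.* Put $g_r=\sum_c\mathbb H(Z_c\mid V_r(c))$ and $f_r=\sum_c\sum_{u\in c}\mathbb H(Z_u\mid V_r(c))$. By (V1) and Fact 2.2(1),
$$\mathbb I(Z_c;V_r(c)\mid V_{r-1}(c))\ge\sum_{u\in c}\mathbb I(Z_u;V_r(u)\mid V_{r-1}(c)).$$
Summing over $c$ gives
$$g_{r-1}-g_r\ge f_{r-1}-9h_r. \tag{1}$$
In the same way, (V2) gives
$$\mathbb I(Z_u;V_r(u)\mid V_{r-1}(u))\ge\sum_{c\ni u}\mathbb I(Z_u;V_{r-1}(c)\mid V_{r-1}(u)),$$
and summing over $u$ gives
$$h_{r-1}-h_r\ge9h_{r-1}-f_{r-1}. \tag{2}$$
Adding (1) and (2) yields $g_{r-1}-g_r\ge8(h_{r-1}-h_r)$. Sum this over the radii $r+1,\dots,R$ and use $g_R\ge0$ to get $g_r\ge8(h_r-h_R)$. By (1), the quantity to be bounded is
$$f_{r-1}-g_{r-1}\le9h_r-g_r\le h_r+8h_R. \qquad∎$$

The second estimate shows that many unlikely values can avoid conflicts only by being correlated.

**Lemma 3.3.** *Fix a mixing graph $F_{c,j}$. For each $u\in c$, let $p_u$ be a distribution on $[k]\cup\{\bot\}$, and let $S_u\subseteq[k]$ satisfy $p_u(x)\le1/\Lambda$ for all $x\in[k]\setminus S_u$. Let $Z=(Z_u)_{u\in c}$ be a random tuple whose entries other than $\bot$ always form an independent set of $F_{c,j}$. Then*
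$$\mathbb H(Z)\le\sum_{u\in c}\mathbb E\log\frac1{p_u(Z_u)}-15\log w\sum_{u\in c}\Pr[Z_u\in[k]\setminus S_u]+O(\log^2w).$$

*Proof.* For vertex weights $q\ge0$, let $P(q)=\sum_I\prod_{v\in I}q(v)$, summed over the independent sets $I$ of $F_{c,j}$. Let $P^*(\mu)$ be the supremum of $P(q)$ over all $q$ that have total weight at most $\mu$ and all weights at most $w^{-2}$. For $\mu\le1$ we have $P^*(\mu)\le e$.

Consider such a $q$ with total weight $\mu>1$. Let $E$ be the set of vertices whose neighborhood has weight less than $\mu/4$. We claim that $q(E)\le1$. Otherwise, normalize $q|_E$ and $q$ to probability distributions. Both have all atoms at most $w^{-2}$, so both are mixtures of uniform distributions on sets of size $w^2$. By mixing, independent samples from the two are adjacent with probability at least $1/4$. This contradicts the definition of $E$.

The independent sets inside $E$ thus contribute at most $e$ to $P(q)$. Every other independent set contains some $v\notin E$, and its remaining vertices lie in a set of weight at most $3\mu/4$. Therefore
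$$P^*(\mu)\le e+\mu P^*(3\mu/4)\le(e+\mu)P^*(3\mu/4).$$
Iterating gives $\log P^*(w^{16})=O(\log^2w)$.

Now give the vertex $(u,j,x)$ weight $w^{15}p_u(x)$ if $x\notin S_u$, and weight zero otherwise. These weights $q$ are at most $w^{-15}$ and total at most $w^{16}$. Define
$$\omega(z)=w^{15\,|\{u:\ z_u\in[k]\setminus S_u\}|}\prod_u p_u(z_u).$$
Sum $\omega$ over the tuples that form independent sets, first over the entries in $S_u\cup\{\bot\}$. The result is at most $P(q)$. Fact 2.2(2) completes the proof. ∎

Fix a selection $X$ and an $(R,\sqrt k,w)$-predictor, which we call the *initial predictor*. Replace every entry of $X$ that it misses by $\bot$. This leaves a selection and preserves the coverage. From now on, every entry of $X$ other than $\bot$ lies in its initial list.

We will reduce the radius one step at a time, using two observations.

**Sparse vectors.** Let $Z$ have $t$ entries, an expected $\beta\ge1/w$ fraction of which differ from $\bot$. Suppose that $W$ and a string of at most $t/w$ bits determine, for each entry, a list of size at most $s$ that contains the entry unless it is $\bot$. Then
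$$\mathbb H(Z\mid W)\le t/w+tH_2(\beta)+t\beta\log s\le t\beta(\log s+2\log w). \tag{3}$$
Here we used $H_2(\beta)\le\beta\log(e/\beta)$. By concavity of $H_2$, the bound also holds for an average over several vectors, with $\beta$ their average density.

**Turning a sample into advice.** Let $J=(J_1,\dots,J_t)$ be independent uniform copies, independent of all earlier variables. Suppose that each $Z_u^i\in[k]\cup\{\bot\}$ is a function of the earlier variables and $J_{\le i}$. Suppose also that at step $i$ some lists are computed from a view, $J_{\le i}$, and $Z_u^{<i}$.

Draw $i\in[t]$ uniformly and give site $u$ the advice $(i,J_{<i},Z_u^{<i})$, which fits in $tw^2$ bits. Define lists for each copy $j$ by substituting $J_i=j$. The index $J_i$ is uniform and independent of this advice and of the earlier variables. So any event about $X_u^j$ and its lists, for uniform $j$, has the same probability as the corresponding event about $X_u^{J_i}$, for uniform $i$.

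**Lemma 3.4.** *Let $1\le r\le R$ and $a\ge\sqrt k$, and suppose that an $(r,a,\Lambda^3)$-predictor has coverage $p$. Then there are advice strings $\alpha'_u$ of $aw^3$ bits and, for $c\ni u$, lists $S_{u,c}^j$ of size at most $\Lambda$ determined by $(V_{r-1}(c),\alpha'_u)$, such that for uniform $u,j$,*
$$\Pr[X_u^j\in S_{u,c}^j\text{ for at least two checks }c\ni u]\ge p-O(\log w/w).$$

*Proof.* Let $L_u^j$ be the given lists. Sample $J$ with $t=aw$. For $i=1,\dots,t$ in turn, define
$$S_{u,c}(i)=\Big\{x\in[k]:\Pr\big[X_u^{J_i}=x\mid V_{r-1}(c),J_{\le i},Z_u^{<i}\big]>1/\Lambda\Big\}.$$
Set $Z_u^i=X_u^{J_i}$ if this value lies in $L_u^{J_i}$ and in at most one of the nine sets $S_{u,c}(i)$. Otherwise set $Z_u^i=\bot$. Let $\beta=\Pr[Z_u^i\ne\bot]$ for uniform $u,i$.

Turning the sample into advice gives lists of the required form, for which the probability in the statement is at least $p-\beta$. It remains to bound $\beta$, and we may assume $\beta\ge1/w$.

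Apply Lemma 3.2 to $Z_u=(Z_u^1,\dots,Z_u^t)$ for each value of $J$, and average. Bound $h_r$ by (3) using the given predictor, and $h_R$ by (3) using the initial predictor. This gives
$$\sum_c\mathrm{TC}(Z_c\mid V_{r-1}(c),J)\le(92+8\cdot3)\,|U|t\beta\log w=116\,|U|t\beta\log w. \tag{4}$$

For a lower bound, fix $c$ and put $W=(V_{r-1}(c),J)$. By the chain rule,
$$\mathrm{TC}(Z_c\mid W)=\sum_{i=1}^t\Big(\sum_{u\in c}\mathbb H(Z_u^i\mid W,Z_u^{<i})-\mathbb H(Z_c^i\mid W,Z_c^{<i})\Big).$$
Fix $i$ and condition on $(W,Z_c^{<i})$. This fixes the graph $F_{c,J_i}$, the sets $S_{u,c}(i)$, and the law $p_u$ of $Z_u^i$ given $(W,Z_u^{<i})$. Conditioning on $J_{>i}$ has no effect on this law, so $p_u(x)\le1/\Lambda$ for $x\in[k]\setminus S_{u,c}(i)$.

If $F_{c,J_i}$ is mixing, Lemma 3.3 applies to the conditional law of $Z_c^i$. If it is not, then $W$ forces all entries to be $\bot$, and the conclusion of that lemma is trivial. After averaging over the conditioning, $\mathbb E\log(1/p_u(Z_u^i))$ becomes $\mathbb H(Z_u^i\mid W,Z_u^{<i})$. The $i$th summand is therefore at least
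$$15\log w\sum_{u\in c}\Pr\big[Z_u^i\in[k]\setminus S_{u,c}(i)\big]-O(\log^2w).$$
Each entry $Z_u^i\ne\bot$ is counted by at least eight checks. Hence
$$\sum_c\mathrm{TC}(Z_c\mid V_{r-1}(c),J)\ge120\,|U|t\beta\log w-|C|\,t\cdot O(\log^2w).$$
Comparing with (4) and using $|C|=9|U|/w$ gives $\beta=O(\log w/w)$. ∎

**Lemma 3.5.** *Under the hypotheses of Lemma 3.4, some $(r-1,aw^7,\Lambda^3)$-predictor has coverage at least $p-O(\log w/w)$.*

*Proof.* Take the lists of Lemma 3.4 and sample a fresh $J$ with $t=aw^4$. Fix a site $u$ and one of the $36$ pairs $\{c,c'\}$ of its checks. For $i=1,\dots,t$ in turn, define
$$T(i)=\Big\{x\in[k]:\Pr\big[X_u^{J_i}=x\mid V_{r-1}(u),J_{\le i},Z^{<i}\big]>36/\Lambda^3\Big\}.$$
Set $Z^i=X_u^{J_i}$ if this value lies in $(S_{u,c}^{J_i}\cap S_{u,c'}^{J_i})\setminus T(i)$, and $Z^i=\bot$ otherwise. Let $\beta$ be the expected fraction of entries of $Z$ other than $\bot$.

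Given $(V_{r-1}(u),J,Z^{<i})$, each value of $Z^i$ other than $\bot$ has probability at most $36/\Lambda^3$. So
$$\mathbb H(Z\mid V_{r-1}(u),J)\ge t\beta\,(90\log w-\log36).$$
By (V2) and Fact 2.2(1),
$$\mathbb I(Z;V_{r-1}(c)\mid V_{r-1}(u),J)+\mathbb I(Z;V_{r-1}(c')\mid V_{r-1}(u),J)\le\mathbb H(Z\mid V_{r-1}(u),J),$$
which rearranges to
$$\mathbb H(Z\mid V_{r-1}(u),J)\le\mathbb H(Z\mid V_{r-1}(c),J)+\mathbb H(Z\mid V_{r-1}(c'),J).$$
If $\beta\ge1/w$, then (3) bounds the right side by $64\,t\beta\log w$, a contradiction. Hence $\beta<1/w$.

Turn the sample into advice for each of the $36$ pairs, and take the union of the resulting lists. The union has size at most $\Lambda^3$, and the advice has $36aw^6\le aw^7$ bits. The additional loss in coverage is at most $36/w$. ∎

**Lemma 3.6.** *If $a\le k/w^3$, every $(0,a,\Lambda^3)$-predictor has coverage $O(\log w/w)$.*

*Proof.* Fix a check $c$ and a tuple of possible advice strings for its $w$ sites. These determine fixed lists. Put $\tau=\lceil200\log w\rceil$. Call a copy $j$ *crowded* if the at most $w^{91}$ listed vertices of $F_{c,j}$ contain an independent set of size $\tau$.

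Each copy is crowded with probability at most $w^{91\tau}2^{-\binom\tau2}\le2^{-\tau}$, independently of the others. So at least $k/w$ copies are crowded with probability at most $(ew2^{-\tau})^{k/w}\le2^{-k/w}$.

There are at most $2^{k/w^2}$ advice tuples. With probability at least $1-1/w$, all of them, including the actual one, therefore have fewer than $k/w$ crowded copies. In an uncrowded copy, fewer than $\tau$ sites of $c$ are covered. The coverage among the sites of $c$ is thus at most $(\tau+2)/w$. Average over $c$. ∎

*Proof of Theorem 1.* The initial predictor is also an $(R,\sqrt k,\Lambda^3)$-predictor. Apply Lemma 3.5 a total of $R$ times. This loses $O(R\log w/w)$ coverage and ends at radius zero with $\sqrt k\,w^{7R}\le2^{8.5w}\le k/w^3$ bits of advice. Lemma 3.6 bounds the remaining coverage. ∎

## 4 A Lower Bound for Maximal Independent Set

We now prove Result 1 by a reduction from Theorem 1.

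**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and $n_0$ such that the following holds for $n\ge n_0$. Every public-coin protocol of radius at most $\gamma\log n/\log\log n$ and sketch size at most $n^{1-\varepsilon}$ succeeds with probability at most $2^{-n^{\varepsilon/2}}$ on some $n$-vertex graph.*

### 4.1 A Hard Distribution for Maximal Independent Set

Fix $\varepsilon$, and let $n$ be sufficiently large. Choose a constant $\ell\ge2$ with $H_2(1/\ell)\le\varepsilon/8$. For an absolute constant $C_1$ specified below, put
$$m=2\lfloor(1-\varepsilon/8)\log n\rfloor,\qquad w=\Big\lfloor\frac{\varepsilon\log n}{8C_1\ell}\Big\rfloor,\qquad \delta=\frac\varepsilon5,\qquad\eta=\frac{\delta}{100}.$$
Let $\rho=\lfloor\gamma\log n/\log\log n\rfloor$ and $R=2\rho+1$. Since $R\log w\le3\gamma\log n$, we can choose $\gamma=\gamma(\varepsilon)>0$ so that $R\le w/(2\log w)$ and the bound of Theorem 1 is less than $\eta/20$.

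**Addresses.** Identify $[k]$ with $\mathbb F_2^{10w}$, and put $\lambda=20w$. Fix sets $T_1,\dots,T_m\subseteq[20\lambda]$ of size $\lambda$ whose pairwise intersections have size at most $\lambda/10$. To obtain them, split $[20\lambda]$ into $\lambda$ groups of size $20$, and let each set take a random element of each group. A given pair fails with probability at most $e^{-\lambda/200}<1/m^2$.

A *seed* is a string $\sigma\in\{0,1\}^{20\lambda}$. Read its restriction to $T_i$ as a pair $(j_i,\xi_i)\in[k]\times\mathbb F_2^{10w}$. For $x=(x^1,\dots,x^k)\in[k]^k$, define the *address* $\operatorname{adr}(x,\sigma)\in\{0,1\}^m$ by
$$\operatorname{adr}(x,\sigma)_i=\langle\xi_i,x^{j_i}\rangle .$$

**Lemma 4.1.** *There is a rule that maps a set $K\subseteq\{0,1\}^m$ and $\sqrt k$ bits of advice to lists $L^1,\dots,L^k\subseteq[k]$ of size at most $\eta^{-2}$, with the following property. Suppose that $|K|\le2^{(1-\delta)m}$ and that $\operatorname{adr}(x,\sigma)\in K$ for at least $1/20$ of the seeds. Then some advice gives $x^j\in L^j$ for at least $\eta k$ copies $j$.*

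*Proof.* If $K$ is empty, output empty lists. Otherwise let $\nu$ be the average of the uniform distributions on $K$ and on $\{0,1\}^m$. Expanding $\nu$ into conditional probabilities gives
$$2^m\nu(y)=\prod_{i=1}^m\big(1+(-1)^{y_i}\theta_i(y_{<i})\big),$$
where the functions $\theta_i$ take values in $[-1,1]$ and depend only on $K$.

The logarithm of the left side is always at least $-1$, and it is at least $\delta m-1$ on $K$. Let $y=\operatorname{adr}(x,\sigma)$ for a uniform seed. Since $\ln(1+z)\le z$,
$$\sum_i\mathbb E\big[(-1)^{y_i}\theta_i(y_{<i})\big]\ge(\delta m/20-1)\ln2\ge2\eta m .$$
Choose an $i$ whose term is at least $2\eta$. Fix the bits of $\sigma$ outside $T_i$ so that this remains true.

Each earlier address bit now depends on at most $\lambda/10$ free bits. The advice consists of $i$ and the truth tables of these dependencies. Its length is at most $\lceil\log m\rceil+m2^{2w}\le\sqrt k$. Together with $K$, it determines $\theta_i(y_{<i})$ as a function $\psi(j,\xi)\in[-1,1]$ of $\sigma|_{T_i}=(j,\xi)$. Define
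$$\widehat\psi_j(z)=\mathbb E_\xi\big[(-1)^{\langle\xi,z\rangle}\psi(j,\xi)\big],\qquad L^j=\{z:\widehat\psi_j(z)\ge\eta\}.$$
Parseval's identity gives $|L^j|\le\eta^{-2}$ for any advice. For the chosen advice, $\mathbb E_j\widehat\psi_j(x^j)\ge2\eta$. As $\widehat\psi_j\le1$, at least an $\eta$ fraction of the copies have $x^j\in L^j$. ∎

**The graph.** Split $[m]$ into two halves $M_0$ and $M_1$. Every vertex of our graph, apart from padding, belongs to a site and carries a *label*, which is an independent set of $F$.

> **Distribution $\mathcal D_{\mathrm{MIS}}$ on graphs $G$.**
>
> 1. Sample $F\sim\mathcal D_{\mathrm{out}}$. Independently for each site $u$, sample a uniform table $\Gamma_u:\{0,1\}^m\to\{0,1\}$.
> 2. Each vertex $v$ of $F$ is an *outer vertex* of $G$, with label $\{v\}$.
> 3. There is an *inner vertex* $(u,\sigma,S,\phi,e,y)$ for every site $u$, seed $\sigma$, set $S\subseteq[m]$ of size $\ell$, map $\phi:\{j_i:i\in S\}\to[k]$, side $e\in\{0,1\}$, and *guess* $y\in\{0,1\}^{M_e}$. Its label is $\{(u,j_i,\phi(j_i)):i\in S\}$.
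> 4. Join two vertices by a *label edge* if $F$ has an edge between their labels.
> 5. Also join distinct inner vertices $(u,\sigma,S,\phi,e,y)$ and $(u,\sigma,S',\phi',e',y')$, with the same site and seed, in each of these cases:
>    - (a) $S=S'$ and $e=e'$.
>    - (b) $S=S'$, $e\ne e'$, and $\Gamma_u$ is $1$ at the address with halves $y$ and $y'$.
>    - (c) $S'\setminus S=\{i\}$ and $S\setminus S'=\{i'\}$, where $i\in M_e$ and $i'\in M_{e'}$, and both $y_i\ne\langle\xi_i,\phi'(j_i)\rangle$ and $y'_{i'}\ne\langle\xi_{i'},\phi(j_{i'})\rangle$.
> 6. Add isolated vertices to reach $n$ vertices. All vertex names are fixed in advance.

There are $k^{40}$ seeds. Before padding, the number of vertices is therefore at most
$$|U|\big(k^2+k^{40}m^\ell k^\ell\,2^{m/2+1}\big)\le2^{m/2+C_1\ell w}\le n .$$
The first inequality holds for an absolute constant $C_1$, because $|U|=2^{O(w)}$ and $\log m\le w$. This is our choice of $C_1$.

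The next lemma shows that every MIS looks up an entry close to every address.

**Lemma 4.2.** *Let $F$ be good and let $I$ be an MIS of $G$. Then $I$ contains exactly one vertex $(u,j,x_u^j)$ of each bag. Moreover, for each site $u$ and seed $\sigma$, one can compute from $I$ alone an address $\hat y$ and the bit $\Gamma_u(\hat y)$, where $\hat y$ is within Hamming distance $m/\ell$ of $\operatorname{adr}(x_u,\sigma)$.*

*Proof.* Let $O$ be the union of the labels of the vertices in $I$. Because of the label edges, $O$ is independent in $F$. Outer vertices have only label edges, so an outer vertex with no neighbor in $O$ has none in $I$, and therefore belongs to $I$. It follows that $O$ is exactly the set of outer vertices of $I$, and that it is an MIS of $F$. Since $F$ is good, this proves the first assertion.

Fix $u$ and $\sigma$, and put $y^*=\operatorname{adr}(x_u,\sigma)$. Call an inner vertex with this site and seed *active* if its label is contained in $O$. Those in $I$ are active, and no active vertex has a label edge to $I$. For two active vertices, the inequalities in (c) read $y_i\ne y_i^*$ and $y'_{i'}\ne y^*_{i'}$.

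By (a), $I$ has at most one vertex for each pair $(S,e)$. Define $y^S\in\{0,1\}^m$ as follows. On $M_e$ it equals the guess of this vertex if there is one, and it agrees with $y^*$ otherwise.

We claim that $I$ determines $\Gamma_u(y^S)$. If both sides of $S$ are occupied, then $\Gamma_u(y^S)=0$ by (b). Suppose that side $e$ is unoccupied. The active vertex for $(S,e)$ with guess $y^*|_{M_e}$ must have a neighbor in $I$. It has no label edge to $I$, and no edge of type (a) or (c) to $I$. So it has an edge of type (b) to $I$, which means that $\Gamma_u(y^S)=1$.

Finally, let $Q\subseteq[m]$ have size $\ell+1$. At most one $i\in Q$ satisfies $y_i^{Q\setminus\{i\}}\ne y_i^*$, since two such indices would give an edge of type (c) inside $I$. Hence
$$\sum_{S}\big|\{i\notin S:y^S_i\ne y_i^*\}\big|\le\binom m{\ell+1}\le\frac m{\ell+1}\binom m\ell .$$
Some $y^S$ is thus within distance $\ell+m/(\ell+1)\le m/\ell$ of $y^*$. Since $I$ determines $y^*$, we may take $\hat y$ to be the first such $y^S$. ∎

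### 4.2 The Lower Bound for Distribution $\mathcal D_{\mathrm{MIS}}$

Fix a deterministic protocol of radius $\rho$ and sketch size at most $n^{1-\varepsilon}$. Write $\Gamma=(\Gamma_u)_{u\in U}$.

For a site $u$, let $\mathcal G_u$ be the set of tables that could replace $\Gamma_u$ without changing any sketch. Let $K_u$ be the set of addresses $y$ for which the fraction of tables in $\mathcal G_u$ with value $1$ at $y$ lies outside $[0.49,0.51]$. These are the entries about which the sketches say something substantial.

**Lemma 4.3.**

1. *$K_u$ is determined by $V_R(u)$ and $\Gamma$.*
2. *$\mathbb E|K_u|=O(n^{2-\varepsilon})$.*
3. *If an address $\hat y$ and a bit $\hat b$ are functions of the sketches, then $\Pr[\hat y\notin K_u\text{ and }\Gamma_u(\hat y)=\hat b]\le0.51$.*

*Proof.* Every edge of $G$ lies within a site or joins two sites of a common check $c$. The edges within a site $u$ are determined by $\Gamma_u$, and the edges between sites of $c$ are determined by $A_c$. So a vertex sees only sites within distance $2\rho$ of its own in $B$.

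Replacing $\Gamma_u$ can therefore affect only the sketches sent from sites within distance $2\rho$ of $u$. Those sketches are functions of $\Gamma$ and of the $A_c$ with $\operatorname{dist}(u,c)\le4\rho+1=2R-1$. This proves part 1.

Now fix $A$ and all tables other than $\Gamma_u$, and let $\Pi$ be the tuple of sketches. Given $\Pi$, the table $\Gamma_u$ is uniform on $\mathcal G_u$. By subadditivity of entropy,
$$2^m-n(n^{1-\varepsilon}+1)\le\mathbb H(\Gamma_u\mid\Pi)\le2^m-\big(1-H_2(0.49)\big)\,\mathbb E|K_u| .$$
This proves part 2. Given $\Pi$, the objects $\hat y$, $\hat b$, and $K_u$ are all fixed, so part 3 follows from the definition of $K_u$. ∎

**Lemma 4.4.** *The protocol succeeds on $\mathcal D_{\mathrm{MIS}}$ with probability less than $2/3$.*

*Proof.* Suppose otherwise. Let $\mathcal E$ be the event that the protocol succeeds and $F$ is good. By Claim 3.1, $\Pr[\mathcal E]\ge2/3-o(1)$. On $\mathcal E$, let $X_u^j$ be the value $x_u^j$ that Lemma 4.2 extracts from the output. Outside $\mathcal E$, set all entries to $\bot$. Then $X$ is a selection.

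Let $K_u^+$ be the set of addresses within distance $m/\ell$ of $K_u$. By Lemma 4.3(2) and Markov's inequality, with probability at least $0.99$,
$$|K_u^+|\le O(n^{2-\varepsilon})\cdot2^{H_2(1/\ell)m}\le O(n^{2-3\varepsilon/4})\le2^{(1-\delta)m}. \tag{5}$$
The last step uses $2^{(1-\delta)m}\ge n^{2-0.65\varepsilon}/4$.

Fix $u$ and $\sigma$. Apply the decoding of Lemma 4.2 to the referee's output, using a fixed default where it is undefined. This gives an address and a bit that are functions of the sketches. By Lemma 4.3(3), with probability at least
$$2/3-o(1)-0.01-0.51\ge1/10,$$
the event $\mathcal E$ holds, (5) holds, and the decoded address lies in $K_u$. In that case $\operatorname{adr}(X_u,\sigma)\in K_u^+$.

Let $\mathcal E_u$ be the event that $\mathcal E$ and (5) hold and that $\operatorname{adr}(X_u,\sigma)\in K_u^+$ for at least $1/20$ of the seeds. Averaging over $\sigma$ gives $\Pr[\mathcal E_u]\ge1/20$.

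Fix $\Gamma$ so that the average of $\Pr[\mathcal E_u\mid\Gamma]$ over the sites is at least $1/20$. The distribution of $A$ is unchanged. By Lemma 4.3(1), $K_u^+$ is now a function of $V_R(u)$.

At each site, apply the rule of Lemma 4.1 to $K_u^+$. When $\mathcal E_u$ holds, use the advice that the lemma provides for $X_u$. Otherwise use arbitrary advice. Since $\eta^{-2}\le w$, this is an $(R,\sqrt k,w)$-predictor, and its coverage is at least $\eta/20$. This contradicts Theorem 1 and the choice of $\gamma$. ∎

*Proof of Theorem 2.* Put $T=\lceil2n^{\varepsilon/2}\rceil$ and $N=\lfloor n/T\rfloor$. Let $G$ be the disjoint union of $T$ independent samples $G_1,\dots,G_T$ from $\mathcal D_{\mathrm{MIS}}$ with parameters $(N,\varepsilon/2)$, on fixed vertex sets and padded with isolated vertices.

For large $n$ we have $n^{1-\varepsilon}\le N^{1-\varepsilon/2}$ and $N\ge n^{1/3}$. So if $\gamma$ is small enough, both the radius and the sketch size are within the limits of Lemma 4.4 for each $G_i$.

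Fix the public coins. The tuple $\Pi_i$ of sketches sent from $G_i$ depends only on $G_i$. Define
$$\pi_i=\max_I\Pr[I\text{ is an MIS of }G_i\mid\Pi_i].$$
Lemma 4.4, applied to the referee that outputs a maximizer, gives $\mathbb E\,\pi_i<2/3$.

The graphs $G_i$ remain independent given all the sketches. Any referee therefore succeeds with probability at most
$$\mathbb E\prod_i\pi_i=\prod_i\mathbb E\,\pi_i\le(2/3)^T\le2^{-n^{\varepsilon/2}} .$$
This holds for every value of the coins. By averaging, there is a fixed graph on which the randomized protocol succeeds with at most this probability. ∎
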